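# A Sequential Testing Approach for Active Learning of Smooth Boundaries with Vanishing Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the classification model of Mammen and Tsybakov, the decision boundary is smooth, the features have a bounded density, and the labels satisfy a low-noise condition. Optimal rates for active learning are known only in narrower models, where every line crossing the boundary carries informative labels. We determine the minimax rate of pool-based active learning in the original model, up to logarithmic factors. For smoothness $\alpha$, noise exponent $\kappa$ and $\rho=(d-1)/\alpha$, excess risk $\varepsilon$ takes
$$\varepsilon^{-\max\left\{\rho,\ \frac{2\kappa-2+\rho}{\kappa},\ \frac{4\kappa+d-5}{2\kappa+d-1}\right\}}$$
labels. The third exponent shows that the Castro–Nowak lower bound is not always attainable: when $\kappa<2$, smoothness beyond a finite order has no further value. The same exponent is minimax for halfspaces under bounded densities when $\kappa<2$. We also determine how the rate changes with the regularity of the density. The algorithm combines bisection with capped power-one tests, and it needs neither the noise exponent nor the regularity of the density.

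## 1. Introduction

Unlabeled data are often plentiful while labels are expensive. An active learner inspects a pool of unlabeled points and pays only for the labels it chooses. A basic task for theory is to say how much this choice can save.

A standard nonparametric benchmark is the model of Mammen and Tsybakov (1999) and Tsybakov (2004). The features have a bounded density on $[0,1]^d$, the Bayes boundary is the graph of an $\alpha$-smooth function, and an exponent $\kappa\ge1$ limits the mass of points whose labels are nearly fair coins. With $\rho=(d-1)/\alpha<1$, a passive learner needs on the order of $\varepsilon^{-(2\kappa-1+\rho)/\kappa}$ labels to reach excess risk $\varepsilon$.

The active rate in this model has remained undetermined. Castro and Nowak (2008) proved a lower bound of order $\varepsilon^{-(2\kappa-2+\rho)/\kappa}$. They matched it up to a logarithm with uniform features, queries at arbitrary locations, and a noise condition that holds at every point. Under Tsybakov's own condition, the upper bounds of Hanneke (2011) and Wang (2011) are larger by a polynomial factor. We therefore ask:

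> *How many labels does it take to learn a smooth boundary when the data may be sparse, or uninformative, exactly where the learner wants to query?*

The answer can be polynomially larger than the Castro–Nowak bound. The data may sit in many thin caps along a curved surface, with the boundary cutting off just one of them. The learner must then search the caps, and the smoothness of the boundary does not help. We show that this is the only additional obstruction.

Our method starts from an idea of Cao and Bayati (2024), who align a model using human comparisons whose accuracy decays to $1/2$ near the target. Their *vertical moves* repeat one query under a power-one test with a cap. Their *horizontal moves* bisect, and a failure to make progress serves as a certificate of accuracy. In our problem an undecided test says nothing about the distance to the boundary, because uninformative points can lie anywhere. We show that a whole round of tests without progress still certifies two things: the current prediction has small excess risk, and the region still in doubt has small mass.

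### 1.1 Our Contributions

**Modeling.** We index the marginal distribution by a regularity parameter $s\ge0$. The value $s=0$ means only that the density is bounded. The value $s=\alpha$ covers the smooth densities of Wang (2011). Densities bounded above and below satisfy the condition for every $s$.

**Theoretical contributions.** Put $k=d-1$ and
$$\rho=\frac{k}{\alpha},\qquad \lambda=\frac{k}{2(1+s)},\qquad \Gamma=\max\left\{\rho,\ \frac{2\kappa-2+\rho}{\kappa},\ \frac{2\kappa-2+\lambda}{\kappa+\lambda}\right\}.\tag{1.1}$$
The minimax excess risk after $n$ labels is $n^{-1/\Gamma}$, up to logarithmic factors, for all $d\ge2$, $\alpha>0$, $\kappa\ge1$ and $s\ge0$ (Theorems 1 and 2). The main geometric step bounds how many caps a family of smooth functions can isolate, even when the functions are known to be close only on an irregular set (Lemma 3).

**Implications.** For $\kappa<2$, the rate stops improving once $\alpha$ exceeds $(2(1+s)\kappa+k)/(2-\kappa)$. With bounded density and bounded noise, this threshold is $d+1$. For halfspaces under bounded densities and $\kappa<2$, the minimax label complexity is $\varepsilon^{-(4\kappa+d-5)/(2\kappa+d-1)}$ up to logarithms (Corollary 2).

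## 2. Literature Review

*Smooth Decision Boundaries.* Castro and Nowak (2008) run a noisy bisection on each line of a grid and interpolate. Locatelli et al. (2018) make this approach adaptive to $\alpha$ and $\kappa$ and allow general marginals. Both papers permit queries anywhere and bound the signal from below at every point. Neither property is available here.

*Disagreement-Based Active Learning.* Sampling where plausible classifiers disagree goes back to Cohn et al. (1994). Hanneke (2011) and Koltchinskii (2010) bound the cost under entropy conditions in terms of the disagreement coefficient. Wang (2011) bounds this coefficient at radius $r$ by $O(r^{-\rho/(1+\rho)})$ for smooth boundaries and smooth densities. Locatelli et al. (2018) note that the resulting rates are suboptimal in their setting. These general methods also work under a weaker, class-relative noise condition, which we do not treat.

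*Halfspaces and Hidden Targets.* Dasgupta (2004) showed that points on a circle defeat active learning of halfspaces. Hanneke and Yang (2015) developed such examples into a distribution-free minimax theory. For halfspaces in fixed dimension $d\ge2$ and $\kappa\le2$, it gives label complexity $1/\varepsilon$ up to logarithms. Our new lower bound is a bounded-density version of these constructions. At $\kappa=1$ and $s=0$, its exponent $(d-1)/(d+1)$ is familiar from cap coverings of convex bodies (Bárány and Larman 1988).

*Bisection with Sequential Tests.* Frazier et al. (2019) combine probabilistic bisection with power-one tests (Robbins and Siegmund 1974). Cao and Bayati (2024) cap these tests to obtain finite-sample guarantees. Kääriäinen (2006) denoises labels by repetition, and Hanneke and Yang (2015) simulate repetition in a pool through truncated sequential tests on small cells. We use their device.

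*Geometric Tools.* Our leave-one-out argument is in the spirit of Wiener et al. (2015) and Kane et al. (2017). The volume of an enlarged version space serves as a potential in Liu et al. (2021). Lemma 3 combines barycentric spanners (Awerbuch and Kleinberg 2008), the algebraic lemma of Yomdin (1987) and Gromov (1987), and the packing idea behind Dudley's (1974) approximation of convex bodies.

## 3. Model

### 3.1 Boundary and Label Noise

Let $d\ge2$, and write $x=(u,v)\in[0,1]^k\times[0,1]$. The feature vector $X$ has law $P$, the label is $Y\in\{-1,1\}$, and $\mu(x)=\mathbb E[Y\mid X=x]$. We set $\operatorname{sgn}(0)=1$.

For $\alpha>0$, let $\|g\|_\alpha$ be the largest of the following quantities:

- the sup norms of the partial derivatives of $g$ of order less than $\alpha$, including order zero;
- the $(\alpha+1-\lceil\alpha\rceil)$-Hölder seminorms, in the $\ell_\infty$ distance, of the derivatives of order $\lceil\alpha\rceil-1$.

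Let $\|\cdot\|_0$ be the sup norm. For $L\ge1$, the class $\Sigma(\alpha,L)$ consists of all $g:[0,1]^k\to[0,1]$ with $\|g\|_\alpha\le L$. It is convex, and it is compact in the sup norm.

**Assumption 1 (Boundary).** There is $g^*\in\Sigma(\alpha,L)$ such that $\mu(u,v)(v-g^*(u))\ge0$ almost surely.

Thus $h^*(u,v)=\operatorname{sgn}(v-g^*(u))$ is a Bayes classifier. The excess risk of a classifier $h$ is $\mathcal E(h)=\int_{\{h\ne h^*\}}|\mu|\,dP$.

**Assumption 2 (Tsybakov noise).** For constants $\kappa,c_0\ge1$, every measurable set $S$ satisfies $P(S)^\kappa\le c_0\int_S|\mu|\,dP$.

For $\kappa>1$, this is equivalent up to constants to $P(|\mu|\le t)\le Ct^{1/(\kappa-1)}$ for all $t>0$. For $\kappa=1$, it is the bounded noise condition $|\mu|\ge1/c_0$.

### 3.2 Marginal Distribution

**Assumption 3 (Density).** For constants $s\ge0$ and $b_0\ge1$, the law $P$ has a density $p$ with $f/b_0\le p\le b_0f$, where $\|f(u,\cdot)\|_s\le1$ for every $u$.

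The assumption always implies $p\le b_0$.

**Example 1.** For $s=0$, taking $f=p/b_0$ shows that the assumption is exactly $p\le b_0$. If $1/b_0\le p\le b_0$, taking $f=1$ shows that it holds for every $s$.

### 3.3 Learning Protocol

We use the usual pool-based protocol (Hanneke and Yang 2015). The pairs $(X_i,Y_i)_{i\ge1}$ are i.i.d. The learner sees all the $X_i$, sequentially requests at most $n$ labels, and returns a classifier $\hat h$. The minimax risk is
$$\mathcal R_n=\inf_{\text{learners}}\ \sup\ \mathbb E\,\mathcal E(\hat h),$$
where the supremum is over distributions satisfying Assumptions 1–3. Constants $c,C,C_1,\dots$ are positive and depend only on $(d,\alpha,L,\kappa,c_0,s,b_0)$. The values of $c$ and $C$ may change from line to line.

## 4. Bisection with Capped Tests

Fix $n\ge3$ and $\delta\in(0,1)$. Let $c_*=c_*(d,\alpha)$ be the small constant of Lemma 2, and set
$$\Lambda=\lceil\log_2(4n^2/\delta)\rceil,\qquad N=\frac{c_*n}{\log^5(n/\delta)},\qquad J=\left\lfloor\frac{\log_2N}{k}\right\rfloor,\qquad \xi=N^{-1-1/\rho}.$$
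If $N<4$, the learner returns an arbitrary classifier. In the error analysis we assume that $N$ exceeds a sufficiently large constant, since Theorem 1 is otherwise trivial.

A *cell* of level $j\in\{0,\dots,J\}$ is a dyadic cube $Q\subseteq[0,1]^k$ of side $2^{-j}$ and volume $|Q|=2^{-jk}$. Put
$$z_j=2^{-j\alpha},\qquad a_j=e^kLz_j,\qquad w_j=64a_j,\qquad N_j=N2^{-jk}=Nz_j^{\rho}.$$
We also use the definition of $w_j$ for $j=-1$. On a level-$j$ cell, each $g\in\Sigma(\alpha,L)$ is within $a_j$ of its Taylor polynomial of degree $\lceil\alpha\rceil-1$. For $0\le j\le J$, we have $N_j\ge1$ and $\xi\le w_j/N$.

Choose a dyadic $\tau$ with $(1+kL)\tau^{\min\{\alpha,1\}}\le\xi$, and divide $[0,1]^d$ into *boxes* of side $\tau$. A box $B$ has center $(u_B,v_B)$. Boxes with the same $u_B$ form a *column*, which we identify with $u_B$. Each column lies over one cell of each level. The pool determines every $P(B)$ almost surely, so we treat these numbers as known.

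For $P(B)>0$, let $\mu_B=\mathbb E[Y\mid X\in B]$, and put $m(x)=|\mu_B|$ for $x\in B$. By the choice of $\tau$, the function $v-g^*(u)$ stays within $\xi$ of $v_B-g^*(u_B)$ on $B$. Call $B$ *clear* if $|v_B-g^*(u_B)|>\xi$. On a clear box, $h^*$ is constant and $\int_B|\mu|\,dP=\int_Bm\,dP$. The unclear boxes have total mass at most $3b_0\xi$.

### 4.1 Vertical Moves

The labels of successive pool points in a box $B$ are i.i.d. with mean $\mu_B$. A *test of $B$ at resolution $t\in(0,1]$* requests unused labels from $B$ and tracks their partial sums $S_i$. As soon as $|S_i|\ge\sqrt{2i\Lambda}$, it stops with the *verdict* $\operatorname{sgn}(S_i)$. If this has not happened after $\lceil8\Lambda/t^2\rceil$ labels, it stops without a verdict.

**Lemma 1 (Accuracy and cost).** Suppose at most $n$ labels are requested in total. There is an event $\Omega$ of probability at least $1-\delta/2$ on which:

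1. every verdict $y$ on a box $B$ satisfies $y\mu_B>0$;
2. every test uses at most $9\Lambda(|\mu_B|\vee t)^{-2}$ labels;
3. every uninterrupted test with $|\mu_B|\ge t$ returns a verdict.

The second property matters because most boxes may be much cheaper to resolve than the cap suggests.

### 4.2 Horizontal Moves

The learner maintains a convex compact set $\mathcal V\subseteq\Sigma(\alpha,L)$. A verdict $y$ on $B$ imposes the constraint
$$y\,(g(u_B)-v_B)\le\xi.\tag{4.1}$$
If $y\mu_B>0$, then $y(v-g^*(u))\ge0$ somewhere in $B$, so $g^*$ satisfies (4.1). Hence $g^*\in\mathcal V$ at all times on $\Omega$.

For a column $u$, let
$$\ell(u)=\min_{g\in\mathcal V}g(u),\qquad r(u)=\max_{g\in\mathcal V}g(u),\qquad \omega(u)=r(u)-\ell(u).$$
The *band* over a set $A$ of columns is the union of the boxes with $u_B\in A$ and $\ell(u_B)\le v_B\le r(u_B)$.

At level $j$, a *pass* over a band $R$ at resolution $t$ draws i.i.d. boxes with probabilities $P(B\mid R)$. It tests them in turn until $\lceil\Lambda N_j\rceil$ labels have been spent. Let $\mathcal T=\{1,\frac12,\frac14,\dots\}\cap[N^{-1/2}/2,1]$.

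**Algorithm 1 (Capped Tests and Bisection).** The input is $(n,\delta,\alpha,L)$.

1. Set $\mathcal V=\Sigma(\alpha,L)$, and declare every column active.
2. For $j=0,\dots,J$ and each level-$j$ cell $Q$:
   - (a) Compute $\ell,r,\omega$. Let $A$ be the set of active columns in $Q$ with $\omega>w_j$, and let $R$ be the band over $A$. If $P(R)\le\xi|Q|$, go to (d).
   - (b) Run a *round*, consisting of $\Lambda$ independent passes over $R$ for each $t\in\mathcal T$. Impose (4.1) for all verdicts. If $\mathcal V$ becomes empty, halt with an arbitrary classifier. Otherwise, let $\ell',r',\omega'$ be the updated quantities, and let $R'$ be the updated band over the same set $A$.
   - (c) If $\omega'(u)\le\frac34\omega(u)$ for some $u\in A$, or if $P(R')\le\frac12P(R)$, return to (a). Otherwise the round has *stalled*.
   - (d) Set $\hat g=(\ell+r)/2$ on $A$, using the values from (a). Deactivate $A$ and move to the next cell.
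3. Set $\hat g=(\ell+r)/2$ on the columns still active. Return $\hat h(x)=\operatorname{sgn}(v_B-\hat g(u_B))$ for $x\in B$.

Every column that is active at level $j$ has $\omega\le w_{j-1}$.

### 4.3 Complexity of Horizontal Moves

**Lemma 2 (Number of rounds).** On every sample path, each cell uses at most $C(d,\alpha)\log N$ rounds. If $c_*(d,\alpha)$ is small enough, Algorithm 1 requests at most $n$ labels, whatever the data distribution.

Within a cell, $\mathcal V$ is close to a convex set of polynomials of bounded dimension. A substantial cut in any one column therefore removes a fixed fraction of its volume. The learner never has to succeed in a column chosen in advance.

### 4.4 What a Stall Certifies

**Proposition 1 (Error at a stall).** On $\Omega$, outside an event of probability $\delta/4$, the following holds for every stalled round. Let $j$ be its level, and let $W$ be the union of the clear boxes over $A$ on which $\hat h\ne h^*$. Then
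$$\int_W|\mu|\,dP\le\frac{C}{N_j}\int_R\frac{dP}{m\vee N_j^{-1/2}}.\tag{4.2}$$

The width of the band gives $P(R)\le Cw_j|Q|$. This bound is too weak for rates faster than $1/n$. The next two lemmas improve it. For $\alpha>1$, put $\gamma=\min\{\alpha,2\}$.

**Lemma 3 (Number of caps).** Let $\alpha>1$, let $Q$ be a level-$j$ cell, and let $0<\eta\le w_j$. Suppose $g_1,\dots,g_M\in\Sigma(\alpha,L)$ and $u_1,\dots,u_M\in Q$ satisfy
$$|g_i(u_l)-g_{i'}(u_l)|\le w_{j-1}\ \text{ for all }i,i',l,\qquad g_i(u_i)\ge g_l(u_i)+\eta\ \text{ for all }i\ne l.$$
Then $M\le C_1(w_j/\eta)^{k/\gamma}$.

The functions are assumed close only at the points $u_l$. Elsewhere in the cell they may differ by far more than $w_j$, as happens when neighboring columns were deactivated at coarser levels.

**Lemma 4 (Thin layers).** There is $C_2\ge1$ such that, for every $u$, every $x>0$, and all intervals $I\subseteq I'\subseteq[0,1]$ with $|I|\le x$ and $|I'|\ge C_2x$,
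$$\int_Ip(u,v)\,dv\le\frac1{16}\int_{I'}p(u,v)\,dv+Cx^{1+s}.$$

**Proposition 2 (Mass at a stall).** Let $\alpha>1$. There is $C_3\ge1$ such that on $\Omega$, outside an event of probability $\delta/4$, every stalled round at any level $j$ satisfies
$$P(R)\le4P(R\cap\{m<t\})+C|Q|\left[\xi+\left(z_j(N_jt^2)^{-\gamma/k}\right)^{1+s}\right]\tag{4.3}$$
for all $t\in\mathcal T$ with $N_jt^2\ge C_3$.

Thus a band can fail to shrink for only two reasons. Either much of it is too noisy to test, or much of it lies in thin layers along its edges.

## 5. Label Complexity

### 5.1 Minimax Rate

**Theorem 1 (Upper bound).** Under Assumptions 1–3, Algorithm 1 requests at most $n$ labels and, with probability at least $1-\delta$,
$$\mathcal E(\hat h)\le C\log^2n\left(\frac{\log^5(n/\delta)}{n}\right)^{1/\Gamma}.$$
In particular, $\mathcal R_n\le Cn^{-1/\Gamma}(\log n)^{2+5/\Gamma}$.

**Theorem 2 (Lower bound).** Suppose $c_0\ge2^\kappa$ and $b_0$ exceeds a constant depending only on $(d,s)$. Then $\mathcal R_n\ge cn^{-1/\Gamma}$ for all $n\ge1$.

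Comparing the three terms in (1.1) gives the following description.

**Corollary 1 (Saturation).** Let $\alpha^*=\frac{2(1+s)\kappa+k}{2-\kappa}$ for $\kappa<2$, and let $\alpha^*=\infty$ for $\kappa\ge2$. Under the conditions of Theorem 2, the minimax number of labels for excess risk $\varepsilon$ is as follows, up to logarithmic factors.

| Smoothness | Labels |
|---|---|
| $\alpha\le k/2$ | $\varepsilon^{-\rho}$ |
| $k/2\le\alpha\le\alpha^*$ | $\varepsilon^{-(2\kappa-2+\rho)/\kappa}$ |
| $\alpha\ge\alpha^*$ | $\varepsilon^{-(2\kappa-2+\lambda)/(\kappa+\lambda)}$ |

For example, take $d=2$, $\alpha=4$, $\kappa=1$ and $s=0$. Passive learning takes $\varepsilon^{-5/4}$ labels, the Castro–Nowak lower bound is $\varepsilon^{-1/4}$, and the true active complexity is $\varepsilon^{-1/3}$.

When $s\ge\alpha/2-1$, we have $\lambda\le\rho$, and the third regime does not occur. This covers $s=\alpha$ and all densities bounded above and below. For these marginals and $\rho\le2$, the Castro–Nowak exponent is attainable under Tsybakov's condition, with no disagreement coefficient.

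### 5.2 Illustration on Linear Models

The hard instances in the third regime have affine boundaries. They therefore also determine the rate for halfspaces.

**Corollary 2 (Halfspaces).** Let $1\le\kappa<2$, and let $c_0,b_0$ be as in Theorem 2 with $s=0$. Consider all distributions on $[0,1]^d\times\{-1,1\}$ that satisfy Assumption 2, have feature density at most $b_0$, and have a halfspace as a Bayes classifier. Up to logarithmic factors, the minimax excess risk of active learning is
$$n^{-\frac{2\kappa+d-1}{4\kappa+d-5}}.$$

In every fixed dimension, a bound on the density thus gives a polynomial improvement over the distribution-free rate $1/n$. Under bounded noise, the rate is $n^{-(d+1)/(d-1)}$.

## 6. Discussions and Concluding Remarks

Three costs govern active learning of a smooth boundary: resolving its fine detail, overcoming the noise near it, and finding where it meets the data. They correspond to the three terms of (1.1). The last cost comes from the number of caps that fit along a curved surface. It is determined by second-order geometry, which explains why further smoothness of the boundary cannot reduce it.

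### 6.1 Future Directions

Our bounds leave a polylogarithmic gap, and we have not tracked how their constants grow with $d$ and $\alpha$. The algorithm knows $(\alpha,L)$, uses an unlimited unlabeled pool, and optimizes over a Hölder ball. We make no claim about its running time. The trade-off between labels and pool size remains open, as does the rate under a noise condition imposed only relative to the hypothesis class.

## References

Awerbuch B, Kleinberg R (2008) Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74(1).

Bárány I, Larman DG (1988) Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35(2).

Binyamini G, Novikov D (2019) Complex cellular structures. *Ann. of Math.* 190(1).

Burguet D (2008) A proof of Yomdin–Gromov's algebraic lemma. *Israel J. Math.* 168.

Cao J, Bayati M (2024) A probabilistic approach for model alignment with human comparisons. arXiv:2403.10771.

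Castro RM, Nowak RD (2008) Minimax bounds for active learning. *IEEE Trans. Inform. Theory* 54(5).

Cohn D, Atlas L, Ladner R (1994) Improving generalization with active learning. *Machine Learning* 15(2).

Dasgupta S (2004) Analysis of a greedy active learning strategy. *NIPS*.

Dudley RM (1974) Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10(3).

Frazier PI, Henderson SG, Waeber R (2019) Probabilistic bisection converges almost as quickly as stochastic approximation. *Math. Oper. Res.* 44(2).

Gromov M (1987) Entropy, homology and semialgebraic geometry. *Astérisque* 145–146.

Hanneke S (2011) Rates of convergence in active learning. *Ann. Statist.* 39(1).

Hanneke S, Yang L (2015) Minimax analysis of active learning. *JMLR* 16.

Kääriäinen M (2006) Active learning in the non-realizable case. *ALT*.

Kane DM, Lovett S, Moran S, Zhang J (2017) Active classification with comparison queries. *FOCS*.

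Koltchinskii V (2010) Rademacher complexities and bounding the excess risk in active learning. *JMLR* 11.

Liu A, Paes Leme R, Schneider J (2021) Optimal contextual pricing and extensions. *SODA*.

Locatelli A, Carpentier A, Kpotufe S (2018) An adaptive strategy for active learning with smooth decision boundary. *ALT*.

Mammen E, Tsybakov AB (1999) Smooth discrimination analysis. *Ann. Statist.* 27(6).

Robbins H, Siegmund D (1974) The expected sample size of some tests of power one. *Ann. Statist.* 2(3).

Tsybakov AB (2004) Optimal aggregation of classifiers in statistical learning. *Ann. Statist.* 32(1).

Wang L (2011) Smoothness, disagreement coefficient, and the label complexity of agnostic active learning. *JMLR* 12.

Wiener Y, Hanneke S, El-Yaniv R (2015) A compression technique for analyzing disagreement-based active learning. *JMLR* 16.

Yomdin Y (1987) $C^k$-resolution of semialgebraic mappings. *Israel J. Math.* 57(3).

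## Appendix A. Proofs

### A.1 Proofs in Section 4

**Proof of Lemma 1.** There are at most $n$ tests, each with at most $n$ partial sums. Apply Hoeffding's inequality conditionally on the history before each test. With probability at least $1-2n^2e^{-\Lambda}\ge1-\delta/2$, every observed sum satisfies $|S_i-i\mu_B|<\sqrt{2i\Lambda}$. Call this event $\Omega$.

On $\Omega$, the inequality $yS_i\ge\sqrt{2i\Lambda}$ implies $y\mu_B>0$. If $i\ge8\Lambda/\mu_B^2$, then $i|\mu_B|\ge2\sqrt{2i\Lambda}$, so a test that reaches step $i$ returns a verdict. Together with the cap, this gives the second and third properties. $\square$

**Proof of Lemma 2.** Fix a level-$j$ cell, and let $D$ be its set of active columns when its processing begins. We may assume $D\ne\emptyset$. Let $\mathcal P$ be the space of restrictions to $D$ of polynomials of degree less than $\alpha$, equipped with the sup norm. Its dimension is between $1$ and a constant $K=K(d,\alpha)$. Define
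$$\mathcal K=\Big\{q\in\mathcal P:\ \max_{u\in D}|q(u)-g(u)|\le2a_j\text{ for some }g\in\mathcal V\Big\}.$$
This set is convex and compact, and it shrinks with $\mathcal V$. While $\mathcal V\ne\emptyset$, it contains a ball of radius $a_j$ around a Taylor polynomial. Its diameter is at most $w_{j-1}+4a_j=(2^{\alpha+6}+4)a_j$. Hence its volume can decrease in total by a factor of at most $(2^{\alpha+6}+4)^K$.

For $u\in D$, we have $\max_{q\in\mathcal K}q(u)\in[r(u),r(u)+2a_j]$. For the lower bound, take $g\in\mathcal V$ with $g(u)=r(u)$ and add $a_j$ to its Taylor polynomial. Similarly, $\min_{q\in\mathcal K}q(u)\in[\ell(u)-2a_j,\ell(u)]$.

Suppose a round gives $\omega'\le\frac34\omega$ at some $u\in A$, where $\omega>64a_j$. One endpoint has moved by at least $\omega/8$. By symmetry, assume $r'\le r-\omega/8$. Every $q$ in the updated set then has $q(u)\le r-3\omega/32$.

Shrink the old set $\mathcal K$ by the factor $1/12$ toward a maximizer of $q(u)$. The resulting copy lies in the old set, and its elements satisfy
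$$q(u)\ge r-\frac{\omega+4a_j}{12}>r-\frac{3\omega}{32}.$$
The whole copy has therefore been removed, and the volume is multiplied by at most $1-12^{-K}$. This can happen at most $C(d,\alpha)$ times.

Every other round, except the last, halves $P(R)$. The bands within a cell are nested, and a round requires $P(R)>\xi|Q|\ge\xi/N$. This proves the bound on the number of rounds.

One round in every level-$j$ cell costs at most $2^{jk}|\mathcal T|\Lambda\lceil\Lambda N_j\rceil\le2|\mathcal T|\Lambda^2N$ labels. The numbers of levels, rounds and resolutions are each at most $C(d,\alpha)\log n$. The total is at most $C(d,\alpha)N\log^5(n/\delta)$, which is at most $n$ for small $c_*$. $\square$

**Proof of Proposition 1.** Condition on the history before a round. Let $W$ be the union of the clear boxes of $R$ that the current midpoint rule misclassifies. On $\Omega$, both $g^*(u)$ and the midpoint belong to $[\ell(u),r(u)]$. Thus $W$ contains all misclassified clear boxes over $A$, and it is the set in the statement if the round stalls.

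Fix $t\in\mathcal T$ and put $H=W\cap\{m\ge t\}$. Suppose that
$$P(H)>\frac{18}{N_j}\int_R(m\vee t)^{-2}dP.\tag{A.1}$$
Give each box the nominal cost $9\Lambda(m\vee t)^{-2}$, and view each pass as reading an infinite i.i.d. sequence of boxes. By Wald's identity, the expected nominal cost up to and including the first box in $H$ is
$$\frac{9\Lambda}{P(H)}\int_R(m\vee t)^{-2}dP<\frac{\Lambda N_j}{2}.$$
By Markov's inequality and independence, with probability at least $1-2^{-\Lambda}$ this cost is within the budget in some pass.

On $\Omega$, that pass returns the correct verdict on a box $B\subseteq W$. This verdict contradicts the midpoint rule. Constraint (4.1) then gives $\omega'(u_B)\le\omega(u_B)/2+\xi\le\frac34\omega(u_B)$, so the round does not stall.

There are at most $n$ pairs of a round and a resolution. Hence on $\Omega$, outside an event of probability $n2^{-\Lambda}\le\delta/4$, inequality (A.1) fails for every stalled round and every $t\in\mathcal T$.

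Put $\theta=N_j^{-1/2}$, and choose $t_0\in\mathcal T$ with $\theta/2<t_0\le\theta$. Splitting $W$ by the dyadic size of $m$ gives
$$\int_Wm\,dP\le\int_Rm\,\mathbf 1\{m<t_0\}\,dP+\frac{36}{N_j}\int_R\ \sum_{t\in\mathcal T,\ t\ge t_0}\frac{t}{(m\vee t)^2}\,dP.$$
The first integrand is at most $\theta^2/(m\vee\theta)$. The sum consists of two geometric series and is at most $4/(m\vee t_0)\le8/(m\vee\theta)$. Since $W$ consists of clear boxes, (4.2) follows. $\square$

The next proof uses the following published result.

**Algebraic lemma** (Yomdin 1987, Gromov 1987; see Burguet 2008 and Binyamini and Novikov 2019). *Let $Z\subseteq[-1,1]^D$ be a semialgebraic set of dimension at most $k$, defined by polynomial equations and inequalities whose degrees sum to at most $b$. Then $Z$ is covered by the images of at most $C(D,k,b)$ twice continuously differentiable maps $(0,1)^k\to Z$ whose first and second partial derivatives are bounded by $1$. The constant does not depend on the coefficients of the polynomials.*

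**Proof of Lemma 3.** Rescale $Q$ to $[0,1]^k$ and divide all function values by $z_j$. The margin becomes $\eta'=\eta/z_j\le C$. Write each rescaled function as $g_i=p_i+e_i$, where $p_i$ is its Taylor polynomial at the center.

By Taylor's theorem, $e_i$ and $\nabla e_i$ are bounded by $C$, and $\nabla e_i$ is $(\gamma-1)$-Hölder with constant $C$. The first hypothesis therefore gives a constant $C'$ with $|p_i(u_l)-p_1(u_l)|\le C'$ for all $i,l$.

*Step 1: Change of coordinates.* Among the polynomials $p_i-p_1$, choose a basis $q_1,\dots,q_{K'}$ of their span with maximal absolute determinant. Here $K'\le K(d,\alpha)$. By Cramer's rule, $p_i-p_1=\sum_\nu c_{i\nu}q_\nu$ with $|c_{i\nu}|\le1$. Consider
$$Z=\big\{(u,\,q_1(u)/C',\dots,q_{K'}(u)/C'):u\in[0,1]^k\big\}\cap[-1,1]^{k+K'}.$$
This set has dimension at most $k$, and the degrees in its description have bounded sum. It contains the point above each $u_l$.

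By the algebraic lemma, at most $C$ maps cover $Z$. It suffices to count the indices $i$ whose point above $u_i$ lies in the image of one such map $\phi=(\phi_0,\phi_1,\dots,\phi_{K'})$, where $\phi_0$ is the $u$-component. For each such $i$, choose $\theta_i\in(0,1)^k$ with $\phi_0(\theta_i)=u_i$, and put
$$F_i=(g_i-p_1)\circ\phi_0=C'\sum_\nu c_{i\nu}\phi_\nu+e_i\circ\phi_0.$$
The gradient of $F_i$ is bounded by $C$ and is $(\gamma-1)$-Hölder with constant $C$ on $(0,1)^k$. Also, $F_i(\theta_i)\ge F_l(\theta_i)+\eta'$ for $l\ne i$.

*Step 2: Packing.* Let $G_i=\nabla F_i(\theta_i)$. Add the margin inequalities for $(i,l)$ and $(l,i)$. Expanding $F_i$ at $\theta_i$ and $F_l$ at $\theta_l$ gives
$$2\eta'\le\langle G_i-G_l,\theta_i-\theta_l\rangle+C''|\theta_i-\theta_l|^\gamma.$$
Put $H=C''(\eta'/C'')^{1-2/\gamma}$. Then $H\ge c$, and $C''x^\gamma\le\eta'+Hx^2$ for all $x\ge0$. The vectors $\theta_i'=\theta_i+G_i/H$ are thus bounded, and
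$$\langle\theta_i'-\theta_l',\theta_i-\theta_l\rangle\ge\eta'/H=(\eta'/C'')^{2/\gamma}.$$
Since $|a+b|^2\ge4\langle a,b\rangle$, the points $\theta_i+\theta_i'$ are separated by at least $c(\eta')^{1/\gamma}$. They lie in a ball of radius $C$ in $\mathbb R^k$, so there are at most $C(\eta')^{-k/\gamma}$ of them. $\square$

**Proof of Lemma 4.** For $s=0$, use $p\le b_0$. For $s>0$, choose an interval $I''$ with $I\subseteq I''\subseteq I'$ and $|I''|=C_2x$. On $I''$, the nonnegative function $f(u,\cdot)$ is within $|I''|^s$ of a polynomial $q$ of degree less than $s$.

Equivalence of norms on polynomials gives $\sup_{I''}|q|\le C_s|I''|^{-1}\int_{I''}|q|$, with $C_s\ge1$ depending only on $s$. Therefore
$$\int_If\le\frac{C_s}{C_2}\int_{I''}f+(C_s+1)\,x\,(C_2x)^s.$$
Now use $f/b_0\le p\le b_0f$, and take $C_2=16b_0^2C_s$. $\square$

**Proof of Proposition 2.** Condition on the history before a round, and fix $t\in\mathcal T$ with $N_jt^2\ge C_3$. Put
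$$M=\lfloor N_jt^2/9\rfloor,\qquad \Delta=\max\big\{2\xi,\ C_4w_j(N_jt^2)^{-\gamma/k}\big\}.$$
Each pass at resolution $t$ completes its first $M$ tests. Choose $C_4$ large enough that
$$2C_1(2w_j/\Delta)^{k/\gamma}\le(M+1)/16.\tag{A.2}$$
Then choose $C_3$ large enough that $\Delta\le w_j/(4C_2)$. This is possible because $\xi\le w_j/N$ and $N$ is large.

*Step 1: Few boxes remain exposed.* Call a box $B\subseteq R$ *strong* if $|\mu_B|\ge t$, and put $y_B=\operatorname{sgn}(\mu_B)$. Given a list of boxes, call a strong box $B$ *exposed* if some $g\in\mathcal V$ has both of the following properties:

- $g$ satisfies (4.1), with sign $y_{B'}$, for every strong box $B'$ on the list;
- $y_B(g(u_B)-v_B)\ge\Delta$.

Consider $M+1$ draws from $R$, and the indices $i$ whose box is exposed given the other $M$ draws. Let $g_i$ be a witness for index $i$, and let $(u_i,v_i)$ be the center of its box. If two such indices $i\ne l$ both have sign $+1$, then
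$$g_i(u_i)\ge v_i+\Delta\ge g_l(u_i)+\Delta-\xi\ge g_l(u_i)+\Delta/2.$$
All the columns involved have width at most $w_{j-1}$, so Lemma 3 applies with $\eta=\Delta/2$. For sign $-1$, apply it to the functions $1-g_i$. By (A.2), at most $(M+1)/16$ indices are exposed.

By exchangeability, the boxes exposed given $M$ draws have expected mass at most $P(R)/16$. By Markov's inequality and independence of the passes, with probability at least $1-2^{-\Lambda}$ the first $M$ draws of some pass leave exposed mass at most $P(R)/8$. A union bound makes this true for all rounds and all admissible resolutions, outside an event of probability $\delta/4$.

*Step 2: Decomposition of the new band.* On $\Omega$, all strong boxes among those $M$ draws receive correct verdicts. If a strong box of $R'$ has
$$\ell'(u_B)+\Delta\le v_B\le r'(u_B)-\Delta,$$
then a function attaining the appropriate endpoint shows that it is exposed. Hence every box of $R'$ with positive mass has $m<t$, is exposed, or has its center within $\Delta$ of $\ell'$ or $r'$.

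In each column of $A$, boxes of the last kind occupy two vertical intervals of length at most $\Delta+\tau\le2\Delta$. Both lie inside the interval occupied by $R$, whose length is at least $w_j-\tau\ge2C_2\Delta$. Apply Lemma 4 with $x=2\Delta$ and integrate over $u$. These boxes have total mass at most $P(R)/8+C|Q|\Delta^{1+s}$. Consequently,
$$P(R')\le P(R\cap\{m<t\})+\tfrac14P(R)+C|Q|\Delta^{1+s}.$$
At a stall, $P(R')>P(R)/2$, and (4.3) follows. $\square$

### A.2 Proofs in Section 5

**Proof of Theorem 1.** Lemma 2 gives the label bound. Work on the event, of probability at least $1-\delta$, on which $\Omega$ and the conclusions of Proposition 1 and (if $\alpha>1$) Proposition 2 hold. Put $\varepsilon=N^{-1/\Gamma}$. Then $\xi\le N^{-1/\rho}\le\varepsilon$.

*Step 1: Reduction to stalled rounds.* Three sources of error are small.

- Unclear boxes have mass at most $3b_0\xi$.
- Bands abandoned in step (a) have total mass at most $(J+1)\xi$.
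- Misclassified clear boxes in columns active after level $J$ have mass at most $b_0(w_J+\tau)\le CN^{-1/\rho}$.

Let $R_j$ be the union of the bands of the stalled rounds at level $j$, and let $\pi_j=P(R_j)$. Let $E_j$ be the sum of the left sides of (4.2) over these rounds. It suffices to prove $E_j\le C\varepsilon\log n$ for each $j$.

*Step 2: Use of the noise condition.* Put $\beta(x)=x^{\kappa-1}/c_0$. Take any collection of clear boxes of positive mass, ordered by increasing $m$. If the first $i$ boxes have total mass $x_i$, Assumption 2 applied to their union shows that $m\ge\beta(x_i)$ on the $i$th box.

Applied to all clear boxes, this gives
$$P(m<\beta(x))\le x+3b_0\xi\qquad(0<x\le1).\tag{A.3}$$
Applied to the clear boxes of $R_j$, and combined with (4.2) and $N_j\ge1$, it gives
$$E_j\le C\xi+C\int_0^{\pi_j}\frac{\varphi(x)}{x}\,dx,\qquad \varphi(x)=\min\left\{\frac{x^{2-\kappa}}{N_j},\ \frac{x}{\sqrt{N_j}}\right\}.$$
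Since $\varphi(x)\le x$, the range $x\le\xi$ contributes at most $C\xi$. Also $\log(1/\xi)\le C\log n$. It remains to show that $\varphi(x)\le C\varepsilon$ for $0<x\le\pi_j$.

*Step 3: Cases settled by the width of the band.* We have $x\le\pi_j\le b_0(w_{j-1}+\tau)\le Cz_j$, so $N_j\ge cNx^\rho$. Put $\zeta=N^{-1/(2\kappa-2+\rho)}$. Then $\zeta^\kappa\le\varepsilon$.

If $\rho>2$, then $z_j\ge N^{-1/\rho}$ gives
$$\varphi(x)\le Cz_j^{1-\rho/2}N^{-1/2}\le CN^{-1/\rho}\le C\varepsilon.$$
Assume from now on that $\rho\le2$. If $x$ is at most a constant multiple of $\zeta$, then
$$\varphi(x)\le Cx^{1-\rho/2}N^{-1/2}\le C\zeta^\kappa.\tag{A.4}$$
If $x\ge\zeta$ and $\rho\ge2-\kappa$, then $\varphi(x)\le Cx^{2-\kappa-\rho}/N\le C\zeta^\kappa$.

*Step 4: The remaining case.* Suppose that $\rho<2-\kappa$ and $x>C_5\zeta$, for a large constant $C_5$. Then $\rho<1$, so $\alpha>1$. Put $q=N_jx^{2\kappa-2}$. We have
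$$\varphi(x)\le x^\kappa/q,\qquad q\ge c(x/\zeta)^{2\kappa-2+\rho}.$$
Choose a dyadic $t$ with $\beta(x/8)/2<t\le\beta(x/8)$. Then $N_jt^2\ge cq$. For large $C_5$, we get $q\ge1$ and $N_jt^2\ge C_3$, and in particular $t\in\mathcal T$.

Sum (4.3) over the stalled rounds at level $j$ and apply (A.3). This yields
$$x\le\pi_j\le\frac x2+C\xi+C\big(z_jq^{-\gamma/k}\big)^{1+s}.$$
Since $\xi\le\zeta/N$ and $N$ is large, the term $C\xi$ is at most $x/4$. Rearranging gives
$$q\,x^{k/(\gamma(1+s))}\le Cz_j^{k/\gamma}.\tag{A.5}$$

If $\alpha\le2$, then $k/\gamma=\rho$. Substituting $q=Nz_j^\rho x^{2\kappa-2}$ and using $x\le1$ gives $Nx^{2\kappa-2+\rho}\le C$. Thus $x\le C\zeta$, and (A.4) applies.

If $\alpha>2$, then (A.5) reads $qx^\lambda\le Cz_j^{k/2}$. It follows that $1\le q\le Cx^{-\lambda}$ and
$$N=q\,x^{2-2\kappa}z_j^{-\rho}\le Cq\,x^{2-2\kappa}(qx^\lambda)^{-2/\alpha}.$$
Therefore
$$N\varphi(x)^\Gamma\le C\,q^{\,1-2/\alpha-\Gamma}\,x^{\,\kappa\Gamma-(2\kappa-2)-2\lambda/\alpha}.$$
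The right side is monotone in $q$, so it suffices to check the two endpoints.

- At $q=1$, the exponent of $x$ is $\kappa\Gamma-(2\kappa-2)-\rho/(1+s)\ge0$.
- At $q=Cx^{-\lambda}$, the exponent of $x$ is $(\kappa+\lambda)\Gamma-(2\kappa-2+\lambda)\ge0$.

Hence $N\varphi(x)^\Gamma\le C$, as required. Summing over the $J+1\le C\log n$ levels proves the high-probability bound. Taking $\delta=n^{-1/\rho}$ gives the bound on $\mathcal R_n$. $\square$

**Proof of Theorem 2.** We begin with two facts used in both constructions.

First, suppose $|\mu|=t$ on a set $S_0$ of mass $x$ and $|\mu|=1$ elsewhere, with $t\ge x^{\kappa-1}/2$. For every measurable $S$,
$$P(S)^\kappa\le2^{\kappa-1}\big[x^{\kappa-1}P(S\cap S_0)+P(S\setminus S_0)\big]\le2^\kappa\int_S|\mu|\,dP.$$
So Assumption 2 holds.

Second, for $t\le1/2$, the Kullback–Leibler divergence between labels with means $t$ and $-t$ is $t\log\frac{1+t}{1-t}\le3t^2$. Suppose two instances share a marginal and differ only by such sign changes on a set $S$. By the chain rule, the divergence between the laws of the learner's observations is at most $3t^2$ times the expected number of requests in $S$ under the first instance.

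In both constructions, divide $[0,1]^k$ into $M=\sigma^{-k}$ cubes of side $\sigma$, where $1/\sigma$ is an integer. Let $u_1,\dots,u_M$ be their centers. The parameter $t$ will be a function of $\sigma$, and $M/t^2$ will be a constant times a positive power of $1/\sigma$. We take the smallest integer $1/\sigma$ with $M/t^2\ge6n$. Then also $M/t^2\le Cn$.

*The third exponent.* Let $\Delta=\sigma^2/(64k)$, and define the affine functions
$$g_i(u)=\frac12+\frac{|u|^2-|u-u_i|^2}{8k}\quad(1\le i\le M),\qquad g_0\equiv\frac14.$$
For $i\ge1$, these are tangent planes to a paraboloid, with values in $[3/8,5/8]$. All of them, and $g_0$, belong to $\Sigma(\alpha,1)$. Define the disjoint caps
$$S_i=\big\{(u,v):\ |u-u_i|\le\sigma/4,\ \ \Delta\le g_i(u)-v\le2\Delta\big\}.$$
For $(u,v)\in S_i$ and $l\notin\{0,i\}$, we have $g_i(u)-g_l(u)\ge\sigma^2/(16k)=4\Delta$. Thus $S_i$ lies below the graph of $g_i$ and above all the other graphs, including that of $g_0$.

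Fix a nonzero smooth function $0\le\psi\le1$ supported in $\{|u|\le1/4\}\times[1,2]$. Fix also a smooth probability density $p_0(v)$ supported in $[3/4,1]$. Put $x=\Delta^{1+s}\int\psi$ and
$$p(u,v)=(1-x)\,p_0(v)+\Delta^s\sum_{i=1}^M\psi\!\left(\frac{u-u_i}{\sigma},\ \frac{g_i(u)-v}{\Delta}\right).$$
This is a probability density, and each cap has mass $x/M$. The norms $\|p(u,\cdot)\|_s$ are bounded uniformly in $u$ and $\sigma$. So Assumption 3 holds with $f=p/b_0$ for large $b_0$. Also, $M$ is a constant multiple of $x^{-\lambda}$.

Let $t=x^{\kappa-1}/2$. In instance $i\in\{0,\dots,M\}$, set $\mu=1$ on $\{v\ge3/4\}$ and $\mu=t\operatorname{sgn}(v-g_i(u))$ on the caps. Each instance satisfies Assumptions 1–3.

Under instance $0$, some cap $S_i$ receives at most $n/M$ requests in expectation. The divergence between instances $0$ and $i$ is then at most $3t^2n/M\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

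Let $F=P(\hat h=-1\mid S_i)$. Then $\mathbb E_0F+\mathbb E_i(1-F)\ge1/2$. One of the two instances therefore has expected excess risk at least
$$\frac{tx}{4M}\ge cx^{\kappa+\lambda}.$$
Finally, $M/t^2\le Cn$ gives $x^{-(2\kappa-2+\lambda)}\le Cn$. Hence $\mathcal R_n\ge cn^{-(\kappa+\lambda)/(2\kappa-2+\lambda)}$.

*The first two exponents.* These bounds are essentially those of Castro and Nowak (2008), and we include a short proof. Let $P$ be uniform, and fix $\nu\in\{1,\kappa\}$. Let $\phi_i$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$. It is supported inside cube $i$ and equals $1$ on the concentric cube of side $\sigma/2$.

For $z=c\sigma^\alpha\le1/4$ with $c$ small, all the functions
$$g_e=\tfrac12+z\sum_ie_i\phi_i,\qquad e\in\{-1,1\}^M,$$
belong to $\Sigma(\alpha,1)$. Let $t=(2z)^{\nu-1}/2$. Set $\mu=t\operatorname{sgn}(v-g_e(u))$ on the strip $|v-\frac12|\le z$, and $\mu=\operatorname{sgn}(v-\frac12)$ outside it. Assumptions 1–3 hold.

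Flipping $e_i$ changes labels only above cube $i$. Averaged over $e$ and $i$, the resulting divergence is at most $3t^2n/M\le1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

The part of the strip above the concentric cube has mass $2^{1-k}z/M$, and its Bayes label is $-e_i$. On average, the learner therefore misclassifies at least a quarter of these sets. The average excess risk is at least $ctz\ge cz^\nu$. Since $M/t^2\le Cn$ gives $z^{-(2\nu-2+\rho)}\le Cn$, we obtain $\mathcal R_n\ge cn^{-\nu/(2\nu-2+\rho)}$ for both values of $\nu$. $\square$

**Proof of Corollary 1.** The second term of (1.1) minus the first equals $(\kappa-1)(2-\rho)/\kappa$. The third term exceeds the second exactly when $\rho(\kappa+\lambda)<\lambda(2-\kappa)$, which is equivalent to $\alpha>\alpha^*$. Since $\alpha^*>k/2$, the table follows from Theorems 1 and 2. $\square$

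**Proof of Corollary 2.** The first construction in the proof of Theorem 2 uses only halfspaces. With $s=0$, it gives the lower bound.

For the upper bound, let $v$ be a coordinate in which the normal vector of the Bayes halfspace has largest absolute value, reflected if necessary. On the cube, the halfspace is then $\{v\ge g(u)\}$ up to a null set, where $g$ is affine with slopes in $[-1,1]$ and values in $[-k,k+1]$. If the hyperplane misses the cube, take $g$ constant.

Apply the map $v\mapsto(v+k)/(2k+1)$. The new boundary belongs to $\Sigma(\alpha^*,1)$, where $\alpha^*$ is computed with $s=0$. The new density is at most $(2k+1)b_0$.

The learner does not know the right orientation. It runs Algorithm 1 with $\alpha=\alpha^*$ and $L=1$ for each of the $2d$ choices of coordinate and reflection. Each run uses its own subsequence of the pool, $\lfloor n/(4d)\rfloor$ labels, and $\delta=n^{-1/\Gamma}$. By Theorem 1, with probability at least $1-\delta$, the best output $h^\circ$ has excess risk at most $Cn^{-1/\Gamma}(\log n)^C$, where $\Gamma=(4\kappa+d-5)/(2\kappa+d-1)$.

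It remains to select an output. For each pair $h,h'$ with $P(h\ne h')>0$, request $\lfloor n/(4d^2)\rfloor$ labels in $\{h\ne h'\}$ from a further subsequence of the pool. Use them to estimate
$$\mathbb E[Yh(X)\mid h\ne h']=\frac{\mathcal E(h')-\mathcal E(h)}{P(h\ne h')}.$$
With probability at least $1-\delta$, all estimates are within $\eta=C\sqrt{\log n/n}$ of their means. Eliminate $h'$ if its estimate against some $h$ exceeds $\eta$, and return any survivor.

On this event $h^\circ$ survives. By Assumption 2, every survivor $h$ satisfies
$$\mathcal E(h)\le\mathcal E(h^\circ)+2\eta P(h\ne h^\circ)\le\mathcal E(h^\circ)+4\eta\,(c_0\mathcal E(h))^{1/\kappa}.$$
Thus either $\mathcal E(h)\le2\mathcal E(h^\circ)$ or $\mathcal E(h)^{1-1/\kappa}\le C\eta$. For $\kappa=1$, the second alternative is impossible when $n$ is large. For $1<\kappa<2$, it gives $\mathcal E(h)\le C(\log n/n)^{\kappa/(2\kappa-2)}$, and $\kappa/(2\kappa-2)\ge1/\Gamma$. Adding the failure probability $2\delta$ completes the proof. $\square$
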